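# Smoothed Analysis of the Perceptron Algorithm When Zeros Stay Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Dunagan bounded the running time of the perceptron algorithm under Gaussian noise of variance $\sigma^2$. Their bound holds with high probability and grows as $\sigma^{-2}$, and they expected it to fail under relative perturbations. We determine how far it extends to noise that leaves zero coefficients alone. We consider homogeneous systems of strict inequalities, with bounded coefficients and at least two non-zeros per row, in which variables may also be required to be positive.

For every zero pattern, the smallest margin that an adversary can force has order $\sigma^h$ as $\sigma\to0$, up to logarithmic factors, where $h$ is the length of the longest *staircase* in the pattern. A family of patterns admits a polynomial high-probability bound, valid for all update orders, exactly when its staircases have bounded length. In high dimension, a single zero raises the worst-case exponent of $1/\sigma$ in the running time from 2 to nearly 4. For small relative perturbations of systems in $d$ variables whose non-zero coefficients have magnitude in $[1/2,1]$, the worst-case exponent lies between $d-3\sqrt d$ and $d$. This last lower bound holds for every update order.

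## 1 Introduction

Blum and Dunagan [1] analyzed the perceptron algorithm in the smoothed model of Spielman and Teng [2]. Take a linear program with $m$ constraints in $d$ dimensions, and add Gaussian noise of variance $\sigma^2\le 1/2d$ to every entry of its matrix. They proved that, except with probability $\delta$, the result is infeasible or unbounded, or the algorithm finds a feasible point within

$$O\!\left(\frac{d^3m^2\log^2(m/\delta)}{\sigma^2\delta^2}\right)$$

iterations. Their proof bounds from below the *wiggle room* $\nu$, the sine of the angular radius of the largest round cone of solutions. The algorithm never needs more than $1/\nu^2$ iterations.

This noise fills in every zero of the matrix, whereas most linear programs of interest are sparse. Spielman and Teng [2] therefore proposed *zero-preserving* perturbations, which act only on the non-zero entries, and *relative* perturbations, which multiply each entry by a random factor near 1. Blum and Dunagan close their paper by predicting that their guarantee will not survive the second model.

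We show that the loss is governed by one combinatorial parameter. We consider systems of $m$ inequalities $a_i^Tw>0$ in $d$ variables, with $|a_{ij}|\le1$, together with *sign constraints* $w_j>0$ on some of the variables. The *pattern* $P$ of the system is the list of supports $P_i=\{j:a_{ij}\ne0\}$. We always assume $2\le|P_i|\le s$.

**Definition of Height.** A *staircase* of length $k$ consists of rows $r_1,\dots,r_k$ and distinct columns $c_0,\dots,c_k$ such that each row $r_l$ is non-zero in columns $c_{l-1}$ and $c_l$, and zero in columns $c_{l+1},\dots,c_k$. The *height* $h$ of a pattern is the length of its longest staircase.

Here is a staircase of length 3, where $*$ is non-zero and $?$ is unrestricted:

$$\begin{pmatrix}*&*&0&0\\ ?&*&*&0\\ ?&?&*&*\end{pmatrix}$$

Throughout, $0<\delta<1$ and

$$\epsilon=\sigma\sqrt{2\ln(4md/\delta)}.$$

A *run* of the algorithm may choose any violated constraint at each step. The bound of [1] holds for all runs.

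**Theorem 1.1. (The Exponent Is the Height)** *Let $P$ be a pattern of height $h$, and let the perturbation be zero-preserving.*

*(i) If $\epsilon\le1/100$, there is a system with pattern $P$ and a sign constraint on every variable for which the following holds with probability at least $1-\delta$. The perturbed system is feasible, it has*

$$\nu\le(7\epsilon)^h,$$

*and some run takes at least $(7\epsilon)^{1-h}/(3\sqrt s)$ iterations.*

*(ii) For every system with pattern $P$, with probability at least $1-\delta$ the perturbed system is infeasible or has*

$$\nu\ \ge\ \frac1{\sqrt d}\left(\frac{\sigma\delta}{16(1+\epsilon)\,m\,s^{5/4}}\right)^{h}.$$

**Corollary 1.1. (Dichotomy)** *For a family of patterns, the following are equivalent.*

*(a) The heights of its members are bounded.*

*(b) There is a polynomial $p$ such that, for all $\sigma\le1$, all $\delta$, and all systems with a pattern in the family, the zero-preserving perturbation is, with probability at least $1-\delta$, either infeasible or solved by every run within $p(m,d,1/\sigma,1/\delta)$ iterations.*

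Theorem 1.1 places the exponent of $1/\sigma$ in the running time between $h-1$ and $2h$. Small wiggle room does not by itself close this gap, since the algorithm might land in a thin cone by luck. We rule out such luck when the rows are long.

**Theorem 1.2. (The Square Is Needed)** *Let $P$ have height $h$ and more than $D$ non-zeros in every row, where $D>h$. Let $\epsilon\le1/100$. There is a system with pattern $P$ and a sign constraint on every variable for which the following holds with probability at least $1-\delta$. Its zero-preserving perturbation is feasible, and every run that gives priority to violated sign constraints takes more than*

$$\left(\frac{\delta}{300h}\right)^2\left(\frac1{7\epsilon}\right)^{2h\,\frac{D-h}{D+h}}$$

*iterations. If $m=h$, this holds for every run.*

Thus the exponent tends to $2h$ as $D$ grows. A dense pattern has height 1, which gives the exponent 2 of [1]. A pattern with one zero has height 2. Block-angular patterns with dense blocks have height at most 3, however many blocks there are.

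Relative noise leaves tiny coefficients tiny, so in that model a bound requires an assumption on scale. Call a system *well scaled* if its non-zero coefficients have magnitude in $[1/2,1]$.

**Theorem 1.3. (Relative Perturbations)** *Let the perturbation be relative, with $\epsilon\le1/100$.*

*(i) For $d\ge10$ there is a well-scaled system with $m<d$ rows and a sign constraint on every variable such that, with probability at least $1-\delta$, the perturbed system is feasible and every run takes more than*

$$\left(\frac\delta{300}\right)^2\left(\frac1{20\epsilon}\right)^{d-3\sqrt d}$$

*iterations.*

*(ii) For every well-scaled system of height $h$, with probability at least $1-\delta$ the perturbed system is infeasible or every run takes at most*

$$d\left(\frac{320\,m\,s^{9/4}}{\sigma\delta}\right)^{2\min\{h,\lfloor d/2\rfloor\}}$$

*iterations.*

Part (i) also holds for linear programs in the format of [1] (appendix B). It confirms the prediction made there with an asymptotically optimal exponent.

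It has long been understood that some sparse examples survive such noise, and we claim no credit for this. Triangular systems are classical bad cases for the perceptron algorithm (see, e.g., [3]). As we recall them, bidiagonal examples appear as obstacles to zero-preserving analysis in the work of Dunagan, Spielman and Teng [4] and of Sankar, Spielman and Teng [5]. Our example for theorem 1.1(i) places this idea inside an arbitrary pattern. Bach, Black, Huiberts and Kafer [6] observe that the Klee–Minty cube defeats Bland's simplex rule in both models.

On the positive side, the analyses of linear programming condition numbers in [4, 7] perturb whole rows. The zero-preserving results of [5] concern symmetric matrices with a perturbed diagonal, and those of Cheung and Cucker [8] concern componentwise condition numbers in linear algebra. To our knowledge, the exponent for each pattern, the dichotomy, and the nearly matching iteration bounds are new.

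The idea behind the upper bounds is that noise gives each row a margin relative to the variables that occur in that row. Different rows may see variables of very different sizes. We shrink these differences as far as possible and show that whatever remains is forced along a staircase. For the iteration lower bounds, we show that stopping early would require an unlikely simultaneous Diophantine approximation.

We define the models and the algorithm (sections 2 and 3), compute some heights (section 4), and state two probabilistic tools (section 5). We then prove the lower bounds (section 6) and the upper bounds (section 7). Section 8 discusses what remains open.

## 2 The Perturbation Models

An adversary, who knows $\sigma$ and $\delta$, chooses coefficients $a_{ij}\in[-1,1]$ and a set $J\subseteq\{1,\dots,d\}$. Let the $g_{ij}$ be independent standard Gaussians. For $j\notin P_i$ we keep $\tilde a_{ij}=0$. For $j\in P_i$ we set

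$$\tilde a_{ij}=a_{ij}+\sigma g_{ij}\quad\text{(zero-preserving)},\qquad \tilde a_{ij}=a_{ij}(1+\sigma g_{ij})\quad\text{(relative)}.$$

The perturbed system is

$$\tilde a_i^Tw>0\quad(1\le i\le m),\qquad w_j>0\quad(j\in J).\tag{2.1}$$

We reserve the word *row* for the first $m$ constraints. A linear program takes this form after homogenization, with the right-hand side as one column and a bound on the objective as one row. Appendix B treats right-hand sides that are not perturbed.

Call the noise *quiet* if $|\sigma g_{ij}|\le\epsilon$ for all $i,j$. Since $\Pr[|g_{ij}|>t]\le2e^{-t^2/2}$, the noise is quiet with probability at least $1-\delta/2$. If it is quiet and $\epsilon\le1/100$, then in either model a coefficient of magnitude in $[1/2,1]$ keeps its sign and ends with magnitude in $[0.49,1.01]$.

We write $|w|$ for the Euclidean norm, $w_{P_i}$ for the restriction of $w$ to $P_i$, and

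$$M_i(w)=\max_{j\in P_i}|w_j|.$$

## 3 The Perceptron Algorithm

Each constraint in (2.1) has the form $a^Tw>0$, where $a$ is a row or a coordinate vector.

**Perceptron Algorithm**

1. Start from $w=0$.
2. While some constraint has $a^Tw\le0$, choose one and replace $w$ by $w+a/|a|$.

The wiggle room of a feasible system is

$$\nu=\max_{|w|=1}\ \min_a\ \frac{a^Tw}{|a|},$$

where the minimum includes the sign constraints.

**Theorem 3.1. (Block–Novikoff, see [9])** *After $t$ iterations, $|w|\le\sqrt t$. On a feasible system, every run stops within $1/\nu^2$ iterations.*

*Proof.* An update on a violated constraint adds at most 1 to $|w|^2$. It adds at least $\nu$ to the inner product of $w$ with a unit vector attaining the wiggle room. Hence $\nu t\le|w|\le\sqrt t$. ∎

## 4 The Heights of Some Patterns

The rows of a staircase have distinct supports, because $r_l$ is the first of them to contain $c_l$ for $l\ge1$.

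**Few zeros.** A staircase of length $k$ contains $\binom k2$ zeros. So a dense pattern has height 1, and a pattern with one zero, $m\ge2$ and $d\ge3$ has height 2. For the latter, when $d\ge5$, theorem 1.2 with $D=d-2$ gives the exponent $4-16/d$.

**Stages.** Suppose the distinct supports form a chain $S_1\subset\dots\subset S_t$. Then $h\le t$. Choosing $c_0,c_1\in S_1$ and $c_l\in S_l\setminus S_{l-1}$ for $l\ge2$ shows that $h=t$.

**Block-angular patterns.** Partition the columns into a shared set $B_0$ and blocks $B_1,B_2,\dots$. Suppose each row is either full or has support $B_0\cup B_b$ for some $b$. In a staircase of length at least 3, row $r_2$ is not full. Also $c_2\notin B_0$, because $r_1$ misses $c_2$. Row $r_3$ contains $c_2$ and has a different support from $r_2$, so it is full and must be the last row. Hence $h\le3$.

**Random patterns.** Let each entry of an $n\times n$ pattern be zero independently with probability $1/2$. With probability tending to 1,

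$$\lfloor\tfrac12\log_2n\rfloor\le h\le4\log_2n+2.$$

For the upper bound, a staircase of length $k$ exists with probability at most $n^{2k}2^{-k(k-1)/2}$. For the lower bound, take $k=\lfloor\frac12\log_2n\rfloor$. By Chernoff and union bounds, each of the $2^k\le\sqrt n$ possible column patterns on the first $k$ rows occurs at least twice, which supplies a staircase. On these patterns the smoothed complexity is therefore quasi-polynomial but not polynomial.

## 5 Probabilistic Arguments

The upper bounds use the following form of Ball's theorem on Gaussian surface area [10], which also appears as theorem D.1 of [1].

**Theorem 5.1. (Ball)** *Let $K\subseteq\mathbb R^n$ be closed and convex, and let $g$ be Gaussian with any mean and covariance $\tau^2I$. Then*

$$\Pr[\,0<\operatorname{dist}(g,K)\le\rho\,]\le4n^{1/4}\rho/\tau.$$

The lower bounds use the next lemma. The algorithm's vector is an integer combination of normalized constraints. If many coordinates must be tiny but only a few rows affect them, then some of the integers must be large. The proof is in appendix A.

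**Lemma 5.1. (Lucky Stops Are Rare)** *Consider a random list of homogeneous strict inequalities. Let $F$ be a set of $D$ variables, and let $I$ be a set of $k$ constraints, $1\le k<D$, each of norm at least $1/3$. Suppose that:*

1. *Each $j\in F$ occurs in exactly one constraint outside $I$. When that constraint is scaled to unit length, the coefficient of $w_j$ is a constant $\beta_j\in[1/2,1]$.*
2. *The coefficients in positions $I\times F$ are independent. Each is either identically zero or uniform on a subinterval of $[-2,0]$ of length at least $1/4$. All other coefficients are constants.*
3. *For a constant $\Gamma\ge1$, every solution always satisfies $0<w_j\le|w|/\Gamma$ for all $j\in F$.*

*Then with probability at least $1-\delta/2$, every run takes more than*

$$\left(\frac\delta{300k}\right)^2\Gamma^{\,2\frac{D-k}{D+k}}$$

*iterations.*

## 6 Proof of the Lower Bounds

In this section $\epsilon\le1/100$ and every variable has a sign constraint.

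*Proof.* (of Theorem 1.1(i)) Fix a staircase of length $h$, and define the non-zero coefficients as follows.

- Entry $(r_l,c_l)$ is $2\epsilon$, for $1\le l\le h$.
- Every other non-zero entry of a staircase row is $-\alpha_{ij}$, for an arbitrary $\alpha_{ij}\in[1/2,1]$.
- Every non-zero entry of the remaining rows is $1$.

Assume the noise is quiet. Then $\tilde a_{r_lc_l}\in[\epsilon,3\epsilon]$, and this is the only positive entry of row $r_l$. The rows outside the staircase have positive entries, so the sign constraints imply them.

To find a solution, set $w_j=1$ for $j\notin\{c_1,\dots,c_h\}$. Then choose $w_{c_1},w_{c_2},\dots$ in turn, taking $w_{c_l}$ large enough to satisfy row $r_l$. Later choices do not affect this row, because it is zero in the later columns.

In any solution, row $r_l$ gives $0.49\,w_j<3\epsilon\,w_{c_l}$ for every $j\in P_{r_l}\setminus\{c_l\}$. In particular this holds for $j=c_{l-1}$. Multiplying along the staircase gives

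$$0<w_j\le(7\epsilon)^h|w|\qquad\text{for all }j\in P_{r_1}\setminus\{c_1\}.\tag{6.1}$$

Since $w_{c_0}>0$ is one of the constraints, $\nu\le(7\epsilon)^h$.

The staircase rows, together with the sign constraints for $j\notin\{c_1,\dots,c_h\}$, imply $w_{c_l}>0$ by induction on $l$. They therefore imply the whole system, and there is a run that uses only them. Suppose it uses row $r_l$ exactly $n_l$ times, and put $\mu_l=n_l/|\tilde a_{r_l}|$. Its final vector has $w_{c_h}>0$, so $n_h\ge1$. For $l<h$ it has

$$0<w_{c_l}\le3\epsilon\,\mu_l-0.49\,\mu_{l+1}.$$

Hence $\mu_1\ge(7\epsilon)^{1-h}\mu_h$. The row norms lie between $0.49$ and $1.01\sqrt s$, so $n_1\ge(7\epsilon)^{1-h}/(3\sqrt s)$. ∎

*Proof.* (of Theorem 1.2) Use the same system, and draw the $\alpha_{ij}$ independently and uniformly from $[1/2,1]$. Let $I=\{r_1,\dots,r_h\}$, and let $F$ consist of $D$ columns of $P_{r_1}\setminus\{c_1\}$. The set $F$ contains none of $c_1,\dots,c_h$, so every non-zero entry in $I\times F$ has the form $-\alpha_{ij}+\sigma g_{ij}$.

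Condition on a quiet value of the noise and on the $\alpha_{ij}$ with $j\notin F$. A run that gives priority to sign constraints never uses a row outside $I$, and if $m=h$ there is no such row. In both cases we have a run on the list formed by $I$ and the sign constraints.

This list satisfies the hypotheses of lemma 5.1 with $k=h$, $\beta_j=1$ and, by (6.1), $\Gamma=(7\epsilon)^{-h}$. The conclusion of the theorem thus holds with probability at least $1-\delta$ over $\alpha$ and the noise together. By averaging, some fixed $\alpha$ achieves this probability over the noise alone. ∎

A well-scaled system cannot contain the coefficient $2\epsilon$. We obtain the same effect from two rows that almost cancel, at a cost of two variables per step.

*Proof.* (of Theorem 1.3(i)) Choose $D\in\{\lceil\sqrt d\,\rceil,\lceil\sqrt d\,\rceil+1\}$ so that $d-D=2n$ is even. The variables are $z_1,\dots,z_D$ and $p_1,q_1,\dots,p_n,q_n$. The $2n$ rows are

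$$\begin{aligned}
q_l-(1-5\epsilon)p_l&>0&&(1\le l\le n),\\
p_1-q_1-\textstyle\sum_j\alpha_jz_j&>0,\\
p_l-q_l-p_{l-1}&>0&&(2\le l\le n),
\end{aligned}$$

where $\alpha_j\in[1/2,1]$.

Assume the noise is quiet, and divide each perturbed row by the magnitude of its $q_l$ coefficient. Every other coefficient has then been multiplied by a factor in $[1-2.1\epsilon,\,1+2.1\epsilon]$. The two rows of level $l$ become

$$\xi_lp_l<q_l<\xi_l'p_l-\zeta_l,\tag{6.2}$$

where $\xi_l\in[1-7.1\epsilon,\,1-2.9\epsilon]$ and $\xi'_l\in[1-2.1\epsilon,\,1+2.1\epsilon]$. Here $\zeta_1$ is a combination of the $z_j$, and $\zeta_l$ is a multiple of $p_{l-1}$ for $l\ge2$, with all coefficients at least $0.48$. Note that

$$0.8\epsilon\le\xi_l'-\xi_l\le9.2\epsilon.$$

The system is feasible: set all $z_j=1$, and at each level take $p_l$ large enough that the interval in (6.2) is non-empty. Conversely, every solution has $\zeta_l<9.2\epsilon\,p_l$. Hence $z_j<20\epsilon\,p_1$ and $p_{l-1}<20\epsilon\,p_l$, which gives

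$$0<z_j\le(20\epsilon)^n|w|.$$

Draw the $\alpha_j$ independently and uniformly from $[1/2,1]$, and condition on a quiet value of the noise. Only one row involves the $z_j$. So lemma 5.1 applies with $F=\{z_1,\dots,z_D\}$, $k=1$ and $\Gamma=(20\epsilon)^{-n}$. As before, averaging fixes $\alpha$. Since $\sqrt d\le D\le\sqrt d+2$, the resulting exponent of $1/(20\epsilon)$ is

$$2n\,\frac{D-1}{D+1}=d-D-\frac{2(d-D)}{D+1}\ \ge\ d-(\sqrt d+2)-\frac{2(d-1)}{\sqrt d+1}=d-3\sqrt d.\qquad∎$$

## 7 Proof of the Upper Bounds

Two lemmas show that the examples above are essentially the worst possible. The first adapts the single-constraint argument of [1, lemma 6.1]. We strengthen the rows one after another, which removes the need to combine separate solutions afterwards.

**Lemma 7.1. (Margin Within Each Row)** *Suppose the entries $\tilde a_{ij}$, $j\in P_i$, are independent Gaussians of standard deviation at least $\tau$. Let $E$ be the event that (2.1) is feasible but has no solution satisfying*

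$$\tilde a_i^Tw>\rho\,|w_{P_i}|\qquad\text{for all }i.\tag{7.1}$$

*Then $\Pr[E]\le4ms^{1/4}\rho/\tau$.*

*Proof.* Each entry is the sum of a Gaussian of standard deviation $\tau$ and an independent remainder. After conditioning on the remainders, we may assume that all standard deviations equal $\tau$.

Let $S_i$ be the system (2.1) with its first $i$ rows strengthened as in (7.1). If $E$ occurs, then for some $i$ the system $S_{i-1}$ is feasible and $S_i$ is not. Fix $i$ and condition on all other rows. Let $C$ be the set of vectors satisfying all constraints of $S_i$ except row $i$. It is convex and closed under positive scaling, and we may assume it is non-empty. Define

$$K=\{a\in\mathbb R^{P_i}: a^Tw_{P_i}\le0\text{ for all }w\in C\}.$$

This closed convex set does not depend on row $i$, which we now regard as a vector in $\mathbb R^{P_i}$.

If $S_{i-1}$ is feasible, then $\tilde a_i\notin K$. If $S_i$ is infeasible, then

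$$\max_{w\in\overline C,\ |w|\le1}\ \ \min_{|e|\le\rho}\ (\tilde a_i-e)^Tw_{P_i}\ \le\ 0.$$

Both sets are compact and convex, and the expression is affine in each of $w$ and $e$. By the minimax theorem, a single $e$ with $|e|\le\rho$ works for all $w$, so $\tilde a_i-e\in K$.

Thus $0<\operatorname{dist}(\tilde a_i,K)\le\rho$. By theorem 5.1 this has probability at most $4s^{1/4}\rho/\tau$. Summing over $i$ proves the lemma. ∎

A vector satisfying (7.1) may still have almost no wiggle room, since $|w_{P_i}|$ can be far smaller than $|w|$. The second lemma replaces $w$ by a vector that looks nearly the same to every row, and whose largest coordinate is controlled by a staircase.

**Lemma 7.2. (Compression)** *Let $w\in\mathbb R^d$ have no zero coordinate, and let $\gamma_1,\dots,\gamma_m\in(0,1)$. There is a vector $u$, with the same signs as $w$, such that:*

*(a) $|u_j|\ge1$ for all $j$, and $M_i(u)\ge1/\gamma_i$ for all $i$.*

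*(b) For all $i$ and all $j\in P_i$,*

$$\max\left\{\frac{|u_j|}{M_i(u)},\gamma_i\right\}=\max\left\{\frac{|w_j|}{M_i(w)},\gamma_i\right\}.$$

*(c) For some staircase with rows $r_1,\dots,r_k$,*

$$M_{r_1}(u)\le\frac1{\gamma_{r_1}},\qquad M_{r_l}(u)\le\frac{M_{r_{l-1}}(u)}{\gamma_{r_l}}\quad(2\le l\le k),\qquad\|u\|_\infty=M_{r_k}(u).$$

*Proof.* The three conditions involve only absolute values, so assume $w>0$. The set $Q$ of positive vectors satisfying (a) and (b) is closed, and it contains every large multiple of $w$. Let $u\in Q$ minimize $\sum_ju_j$, and write $M_i=M_i(u)$. We show that $u$ satisfies (c).

Form a directed graph on the rows and columns. For each $j\in P_i$, draw an arc from row $i$ to column $j$. Draw the reverse arc as well if $u_j\ge\gamma_iM_i$. Call column $j$ a *source* if $u_j=1$, and call row $i$ a *source* if $M_i=1/\gamma_i$.

We claim that every column is reachable from a source. Suppose instead that the set $U$ of unreachable columns is non-empty. Multiply the coordinates in $U$ by a number $\theta<1$ close to 1. These columns are not sources, so their coordinates stay above 1. Rows disjoint from $U$ are unaffected.

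Now consider a row $i$ that meets $U$. It is unreachable, so $M_i>1/\gamma_i$. Each $j\in P_i\setminus U$ is reachable and so has no arc to $i$, which means $u_j<\gamma_iM_i$. Therefore, for $\theta$ close enough to 1:

- the row maximum becomes $\theta M_i$, which still exceeds $1/\gamma_i$;
- the ratio in (b) is unchanged for $j\in P_i\cap U$;
- the ratio in (b) stays below $\gamma_i$ for $j\in P_i\setminus U$.

The new vector lies in $Q$ and has a smaller sum. This contradiction proves the claim.

Take a shortest path from the set of sources to a column where $u$ is largest. That column is not a source, because $\|u\|_\infty>1$ by (a). So the path has one of the forms

$$c_0,r_1,c_1,\dots,r_k,c_k\qquad\text{or}\qquad r_1,c_1,\dots,r_k,c_k,$$

with $k\ge1$. Row $r_l$ contains no $c_{l'}$ with $l'>l$, since that arc would shorten the path. In the second form, let $c_0$ be any element of $P_{r_1}\setminus\{c_1\}$. It differs from $c_2,\dots,c_k$, which lie outside $P_{r_1}$. In both cases we have a staircase.

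Either $r_1$ is a source, or $1=u_{c_0}\ge\gamma_{r_1}M_{r_1}$. Both give $M_{r_1}\le1/\gamma_{r_1}$. For $l\ge2$, the arc from $c_{l-1}$ to $r_l$ gives

$$\gamma_{r_l}M_{r_l}\le u_{c_{l-1}}\le M_{r_{l-1}}.$$

Finally, $M_{r_k}=u_{c_k}=\|u\|_\infty$. ∎

*Proof.* (of Theorem 1.1(ii)) Set

$$\rho=\frac{\sigma\delta}{8ms^{1/4}},\qquad L=(1+\epsilon)s,\qquad\gamma=\frac\rho{2L}.$$

Since $\sigma\le\epsilon$, we have $\gamma<1$. With probability at least $1-\delta$, the noise is quiet and the event $E$ of lemma 7.1 does not occur. Assume this, and assume the system is feasible. Then $\|\tilde a_i\|_1\le L$ for all $i$, and some solution $w$ satisfies (7.1). The inequalities are strict, so we may take $w$ to have no zero coordinate.

Apply lemma 7.2 with every $\gamma_i=\gamma$. By (b) and the agreement of signs, $u_j/M_i(u)$ and $w_j/M_i(w)$ differ by at most $\gamma$ for each $j\in P_i$. Using (7.1) and then (a),

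$$\tilde a_i^Tu\ \ge\ (\rho-\gamma L)\,M_i(u)\ =\ \gamma L\,M_i(u)\ \ge\ L\ \ge\ |\tilde a_i|.\tag{7.2}$$

Also $u_j\ge1$ for $j\in J$. Hence $\nu\ge1/|u|$. Every staircase has length at most $h$, so (c) gives $|u|\le\sqrt d\,\gamma^{-h}$. ∎

*Proof.* (of Corollary 1.1) If the heights are bounded, theorems 1.1(ii) and 3.1 give a polynomial bound. If they are not, take any polynomial $p$ and a pattern with $h-1>\deg p$. Fix $\delta=1/3$ and let $\sigma$ be small. By theorem 1.1(i), some system with this pattern is, with probability at least $2/3$, feasible and has a run longer than $p(m,d,1/\sigma,3)$. So (b) fails for $p$. ∎

In a well-scaled system, a row can need a large change of scale only if two of its variables are comparable. This limits the number of large changes to $d/2$.

*Proof.* (of Theorem 1.3(ii)) The standard deviations are now at least $\sigma/2$. Set

$$\rho=\frac{\sigma\delta}{16ms^{1/4}},\qquad L=2s,\qquad\gamma=\frac\rho{2L},\qquad\gamma_0=\frac1{5s},$$

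so that $\gamma\le\gamma_0$. As before, outside an event of probability $\delta$ the noise is quiet and, if the system is feasible, some solution $w$ with no zero coordinate satisfies (7.1).

Call row $i$ *dominated* if exactly one $j\in P_i$ has $|w_j|>\gamma_0M_i(w)$. Apply lemma 7.2 with $\gamma_i=\gamma_0$ on dominated rows and $\gamma_i=\gamma$ on the others. The others satisfy (7.2).

Consider a dominated row, evaluated at either $w$ or $u$. By (b), the same variable is largest in both cases. Its term has magnitude at least $0.49M_i$, and the remaining terms total at most $1.01s\gamma_0M_i\le0.21M_i$ in magnitude. Since $\tilde a_i^Tw>0$, the leading term is positive for $w$, and hence for $u$. Thus

$$\tilde a_i^Tu\ge0.28\,M_i(u)\ge1.4s\ge|\tilde a_i|.$$

So again $\nu\ge1/|u|$.

Take the staircase from (c), and define $H_0=1$ and $H_l=\max\{H_{l-1},M_{r_l}(u)\}$. Then $H_l\le H_{l-1}/\gamma_{r_l}$. In particular $\|u\|_\infty\le\gamma^{-h}$.

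Call step $l$ *long* if $H_l>H_{l-1}/\gamma_0$. In a long step, row $r_l$ is not dominated and $H_l=M_{r_l}(u)$. By (b), two coordinates of $u$ in this row exceed $\gamma_0H_l$ in magnitude, so both magnitudes lie in $(H_{l-1},H_l]$. These intervals are disjoint. Hence there are at most $n=\lfloor d/2\rfloor$ long steps, among at most $d-1\le2n$ steps in all, and

$$\|u\|_\infty\le\gamma_0^{-2n}(\gamma_0/\gamma)^n=(\gamma_0\gamma)^{-n}.$$

Together the two bounds give $|u|\le\sqrt d\,(\gamma_0\gamma)^{-\min\{h,n\}}$. Since $\gamma_0\gamma=\sigma\delta/(320ms^{9/4})$, theorem 3.1 completes the proof. ∎

## 8 Discussion

The proofs separate two effects of noise. Noise prevents delicate cancellation within a row, and by lemma 7.1 it does so equally well for every pattern. Dense noise also makes every row depend on every variable, so that all rows work at one scale. Only this second effect is lost when zeros are preserved, and the height measures the loss. Algorithms whose running time depends on $\log(1/\nu)$ pay for the height as a factor, while the perceptron algorithm pays for it in the exponent.

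Our bounds leave several gaps.

- We determine exponents of $1/\sigma$, but not the best dependence on $m$, $s$ or $\delta$. In particular, we do not know whether $\delta^{-2h}$ in the iteration bound can be reduced to about $\delta^{-2}$.
- The lower bound for an individual pattern uses sign constraints to neutralize the columns outside the staircase. If all variables are free, the upper bound still holds, but we do not claim that every pattern attains it.
- For patterns with short rows, we know the exponent of the wiggle room exactly, but that of the running time only to lie between $h-1$ and $2h$.
- We do not know whether a loss of order $\sqrt d$ in theorem 1.3(i) is necessary.

## References

[1] A. Blum, J. Dunagan. Smoothed analysis of the perceptron algorithm for linear programming. In *Proc. 13th ACM-SIAM Symposium on Discrete Algorithms*, 2002.

[2] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

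[3] R. Hanashiro, J. Abernethy. Linear separation via optimism. arXiv:2011.08797.

[4] J. Dunagan, D. Spielman, S.-H. Teng. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011.

[5] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. arXiv:cs/0310022.

[6] E. Bach, A. Black, S. Huiberts, S. Kafer. Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613.

[7] P. Bürgisser, D. Amelunxen. Robust smoothed analysis of a condition number for linear programming. arXiv:0803.0925.

[8] D. Cheung, F. Cucker. Smoothed analysis of componentwise condition numbers for sparse matrices. arXiv:1302.6004.

[9] M. Minsky, S. Papert. *Perceptrons: An Introduction to Computational Geometry.* MIT Press, 1969.

[10] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete and Computational Geometry*, 10(4):411–420, 1993.

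[11] W. Schmidt. *Diophantine Approximation.* Lecture Notes in Mathematics 785, Springer, 1980.

## A Proof that Lucky Stops Are Rare

We prove lemma 5.1. The argument is a union bound of the kind used for the convergence half of Khintchine's theorem (see [11]).

*Proof.* Write $a_i$, $i\in I$, for the constraints in $I$, and put

$$T=\left(\frac\delta{300k}\right)^2\Gamma^{2\frac{D-k}{D+k}},\qquad\eta=\frac{\sqrt T}\Gamma\le\frac1{300}.$$

Every run takes at least one step, so we may assume $T\ge1$. For $\mu\in\mathbb R^I$ and $j\in F$, define

$$Y_j(\mu)=\sum_{i\in I}\mu_i|a_{ij}|.$$

Suppose some run stops at $w$ within $T$ iterations. By theorem 3.1 and hypothesis 3, we have $0<w_j\le\eta$ for all $j\in F$. Let $\mu_i$ be the number of times the run uses constraint $i\in I$, divided by $|a_i|$. Then $\mu\in[0,3T]^I$. By hypotheses 1 and 2,

$$w_j=n_j\beta_j-Y_j(\mu)$$

for an integer $n_j$, and $n_j\ge1$ because $w_j>0$.

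Round each $\mu_i$ down to a multiple of $\eta/(2k)$. This changes each $Y_j$ by at most $\eta$. The rounded vector belongs to a fixed grid of at most $(7kT/\eta)^k$ points, and it has the following property:

$$\text{for every }j\in F,\ \ Y_j(\mu)\text{ is within }2\eta\text{ of a positive integer multiple of }\beta_j.\tag{A.1}$$

Now fix a grid point $\mu$ and a column $j\in F$. There are two cases.

- Every $i\in I$ in which $w_j$ occurs has $\mu_i\le1/(8k)$. Then $Y_j(\mu)\le1/4<\beta_j-2\eta$, so the condition on $j$ fails.
- Some such $i$ has $\mu_i>1/(8k)$. Given the other coefficients, $Y_j(\mu)$ is then uniform on an interval of length $\ell\ge1/(32k)$. This interval is covered by at most $2\ell+1$ periods of length $\beta_j$. In each period, the points within $2\eta$ of a multiple of $\beta_j$ have measure $4\eta$. So the condition on $j$ has probability at most $4\eta(2\ell+1)/\ell\le136k\eta$.

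Different columns are independent. The probability that some grid point satisfies (A.1) is therefore at most

$$\left(\frac{7kT}\eta\right)^k(136k\eta)^D\le(136k)^{D+k}\,T^k\eta^{D-k}=\frac{(136k\sqrt T)^{D+k}}{\Gamma^{D-k}}=\left(\frac{136\,\delta}{300}\right)^{D+k}\le\frac\delta2.\qquad∎$$

## B Unperturbed Right-Hand Sides

In [1] the constraints are $a_i^Tx\le b_i$ with $|a_i|\le1$ and $b_i=\pm1$, and the $b_i$ are not perturbed. Homogenizing with a variable $y_0$ produces one column of unperturbed entries $\pm1$. We check that two of our results carry over.

**The lower bound of theorem 1.3(i).** Take the system constructed for it in section 6. Replace each constraint $a^Tw>0$, including the sign constraints, by $-a^Tx/|a|\le-1$. Use the trivial objective constraint $0^Tx\ge-1$. This is a linear program in $d$ variables in the format of [1]. After a relative perturbation and homogenization, its constraints are, up to positive scaling,

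$$\tilde a^Tw>|a|\,y_0,\qquad y_0>0.$$

Assume the noise is quiet. Every solution of the old system extends to the new one by taking $y_0$ small. Every solution of the new system restricts to a solution of the old one. So the new system is feasible, and hypothesis 3 of lemma 5.1 holds with the same $\Gamma$.

The sign constraint on $z_j$ has become $\theta_jz_j>y_0$ with $\theta_j\in[0.99,1.01]$. Thus hypothesis 1 holds with $\beta_j=\theta_j/\sqrt{1+\theta_j^2}\in[1/2,1]$. Hypothesis 2 is unchanged. Averaging over $\alpha$ gives the same lower bound for every run.

**The upper bound of theorem 1.1(ii).** Suppose the column of $y_0$ consists of unperturbed entries $b_i=\pm1$, and all other non-zero entries are perturbed. In particular, an objective constraint must be treated as an ordinary row. We show that theorem 1.1(ii) holds with the base of the power divided by $2L$, where $L=(1+\epsilon)s$.

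Write row $i$ as $\tilde a^Tv+b_iy_0>0$, where $v$ lists its other variables. In the proof of lemma 7.1, strengthen this row to $\tilde a^Tv+b_iy_0>\rho|v|$, and take

$$K=\{a: a^Tv+b_iy_0\le0\text{ on }C\}.$$

The set $K$ is closed and convex, and the minimax step is unchanged. So the same probability bound holds.

Let $w$ satisfy the strengthened rows. If $|y_0|\le2L\|v\|_\infty$, the value of row $i$ exceeds $\rho\|v\|_\infty\ge\rho M_i(w)/(2L)$. Otherwise $|\tilde a^Tv|<|y_0|/2$. The value of the row is positive, so it is then at least $|y_0|/2=M_i(w)/2$. As $\rho\le L$, in both cases the value is at least $\rho M_i(w)/(2L)$. The rest of the proof applies with $\rho/(2L)$ in place of $\rho$. ∎
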